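\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\cX}{\mathcal X}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bPi}{\mathbf \Pi}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\KK}{\mathbb K}
\newcommand{\HH}{\mathbb H}
\newcommand{\had}{\mathop{\mbox{\Large$*$}}\limits}
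\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}

\title{Alternating Trilinear Decomposition of Tensors:\\ Equal Splitting, False Attractors, and Failure of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating trilinear decomposition (ATLD) is a standard algorithm for tensor CP decomposition in chemometrics, valued for its speed and for its tolerance of an overestimated rank. Wang, Bai, Chen and Zhao recently noted that it has little theoretical support, and observed that it splits a concentration profile into equal parts when the rank is overestimated. We ask whether ATLD finds the true profiles from almost every initial point when the data are noiseless and the profiles are linearly independent. We first explain the observed splitting. For every overestimate of the rank, ATLD converges locally and superlinearly to duplicated true profiles, and each of $m$ copies receives the fraction $1/m^2$ of the concentration. We then answer the question in the negative. For \emph{every} third-order tensor of rank at least $64$ with linearly independent profiles, ATLD with the exact rank converges, from an open set of initial points, to a limit that misses $64$ of the components. For rank at least $65$, no overestimate removes such limits. The result extends to every order, and the relative error at the limit can be arbitrarily close to one or larger. The false limits are built from weighing matrices over finite fields, and their stability is decided by character sums.
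\end{abstract}

\section{Introduction}\label{sec1}

Tensor decompositions separate multiway measurements into simple constituents \cite{Kolda}. The CANDECOMP/PARAFAC (CP) decomposition \cite{Carroll,Harshman} writes a tensor $\cX\in\RR^{n_1\times\cdots\times n_N}$ as
\begin{equation}\label{CP}
\cX=[\![\bG^{(1)},\dots,\bG^{(N)}]\!]:=\sum_{a=1}^r \bg^{(1)}_a\circ\cdots\circ\bg^{(N)}_a ,
\end{equation}
where $\bg_a^{(i)}$ is the $a$-th column of $\bG^{(i)}\in\RR^{n_i\times r}$. The least possible $r$ is the CP rank. In chemometrics one usually has $N=3$, and the columns are the chromatographic, spectral and concentration \emph{profiles} of the $r$ substances in a mixture. Since $r$ is seldom known, algorithms are run with some number $R\ge r$ of columns.

Many algorithms are available for this task. The classical one is alternating least squares \cite{Carroll,Harshman}, whose local convergence was studied by Uschmajew \cite{Uschmajew} and by Hu et al.\ \cite{Hu}. Wu et al.\ \cite{ATLD} introduced the alternating trilinear decomposition (ATLD), which replaces the pseudoinverse of a Khatri--Rao product by a Khatri--Rao product of pseudoinverses. Faber et al.\ \cite{Faber} compared it numerically with other methods, and Chen et al.\ \cite{Chen} discussed why a self-weighted variant tolerates excess columns. Singh and Solomonik \cite{Singh} derived the same update, for every order, by alternating Mahalanobis distance minimization. They proved that it converges locally and superlinearly on exact data when $R=r$, and theirs is the closest earlier result known to us.

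Recently, Wang et al.\ \cite{Wang} proposed a group sparse CP model for the case $R>r$ and compared it with ATLD on real data. They pointed out that ATLD has no robust guarantees. They also reported that, given too many columns, it still found the spectra but shared one concentration profile equally among several columns. That defect can be repaired by merging columns, whereas a wrong spectrum cannot. We are thus led to the following question: on noiseless data with linearly independent profiles, does ATLD find the true profiles, possibly with repetitions, from almost every initial point?

There are reasons to expect that it does. The answer is positive for $N=3$ and $R=r=2$ (Remark \ref{two}). Moreover, for $R=r$ the iteration is the same for all data tensors up to a change of coordinates, so ill-conditioned data cannot be blamed for a failure. Nevertheless, we show that the answer is negative. For $N=3$ and $r=64$ we construct an attracting family of fixed points at which every computed profile is a mixture of $16$ true profiles. Since the iteration does not depend on the data, this family is present for every data tensor of that rank.

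Our contributions are the following three.
\begin{itemize}
\item We extend the local superlinear convergence of \cite{Singh} to every $R\ge r$ and identify the limit (Theorem \ref{local}). It shows the equal splitting observed in \cite{Wang}. The parts do not add up to the true concentration.
\item We prove that for $N=3$ and every tensor with linearly independent profiles, ATLD converges to wrong profiles from an open set of initial points if $R=r=64$ or $R\ge r\ge65$ (Theorem \ref{main}). The stability computation is exact and can be checked by hand.
\item We prove the same for every order $N\ge 3$ once $r$ exceeds a threshold of size $O(N^6)$, and we obtain false limits whose relative error is at least $1-o(1)$ as $r$ grows.
\end{itemize}

Section \ref{sec2} contains notation and two known tools. Section \ref{sec3} reduces ATLD to an iteration on $r\times R$ matrices. Section \ref{sec4} proves the local theorem and a criterion for false attractors, and Section \ref{sec5} constructs them. Section \ref{sec6} concludes.

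\section{Preliminaries}\label{sec2}

Vectors, matrices and tensors are written as $\mathbf x$, $\mathbf X$ and $\cX$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The symbols $\circ$, $\odot$ and $*$ stand for the outer, Khatri--Rao and entrywise products, and $\mathbf X_{(i)}$ is the mode-$i$ unfolding of $\cX$. The support of a matrix is the set of positions of its nonzero entries. We write $\bB^\sharp:=(\bB^+)^\top$ for the transposed Moore--Penrose inverse, so that $\bB^\sharp=(\bB\bB^\top)^{-1}\bB$ when $\bB$ has full row rank.

An \emph{assignment matrix} is a matrix $\bPi$ of zeros and ones that has exactly one $1$ in each column and no zero row. Its row sums are denoted by $m_a$, and $\bM:=\bPi\bPi^\top=\diag(m_a)$.

The first tool is an elementary case of the theory of normally hyperbolic manifolds \cite{HPS}.

\begin{lemma}\label{manifold}
Let $\Psi$ be a smooth map near $\mathbf z_0$, and let $\mathbf z_0$ lie on a $d$-dimensional smooth manifold of fixed points of $\Psi$. Suppose that all but $d$ eigenvalues of $\Psi'(\mathbf z_0)$, counted with multiplicity, have modulus at most $\rho<1$. Let $\rho<\rho'<1$. Then every orbit that starts close enough to $\mathbf z_0$ converges to a point of the manifold, with error $O(\rho'^k)$ after $k$ steps.
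\end{lemma}
\begin{proof}
Take local coordinates $(\mathbf x,\mathbf y)$ in which the manifold is $\mathbf y=\mathbf 0$, and write $\Psi(\mathbf x,\mathbf y)=(\mathbf x',\mathbf y')$. Since $\Psi(\mathbf x,\mathbf 0)=(\mathbf x,\mathbf 0)$, the derivative at $\mathbf z_0$ is block triangular with diagonal blocks $\bI_d$ and $\bB$, and $\bB$ has spectral radius at most $\rho$. Choose a norm $|\cdot|$ in which $\bB$ has operator norm below $\rho'$. Near $\mathbf z_0$ we then have $|\mathbf y'|\le\rho'|\mathbf y|$ and $\|\mathbf x'-\mathbf x\|\le C|\mathbf y|$. Summing a geometric series shows that an orbit starting close enough stays in this neighborhood and converges as stated.
\end{proof}

The second tool is Weil's bound for Dirichlet characters of a polynomial ring; see \cite[Section 2]{Wan}. It is needed only in Subsection \ref{anyorder}.

\begin{lemma}\label{weil}
Let $h\in\FF_q[Y]$ have degree $d\ge1$, and let $\eta$ be a nontrivial character of the group $(\FF_q[Y]/(h))^\times$, extended by zero. Then $\big|\sum_{\tau\in\FF_q}\eta(Y+\tau)\big|\le(d-1)\sqrt q$.
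\end{lemma}

\section{A reduced model of the ATLD iteration}\label{sec3}

This section states the algorithm and expresses it in the coordinates of the true profiles. We work in exact arithmetic under the following standing assumption.

\begin{assumption}\label{ass}
We have $N\ge3$ and $R\ge r$. The tensor $\cX$ is given by \eqref{CP}, every $\bG^{(i)}$ has full column rank, and the columns of $\bG^{(i)}$ have unit length for $i<N$.
\end{assumption}

The last condition only fixes the scaling. The CP rank of $\cX$ is $r$, because its unfoldings have rank $r$. For $N=3$, Algorithm \ref{alg} is the method of \cite{ATLD}.

\begin{algorithm}[ht]
\caption{ATLD for a tensor of order $N$}\label{alg}
\begin{algorithmic}
\State {\bf Initialization.} Choose $\bA^{(i)}\in\RR^{n_i\times R}$ for $i=1,\dots,N-1$.
\State 1. {\bf for} sweeps $k=1,2,\dots$
\State 2. \quad {\bf for} $i=N,1,2,\dots,N-1$
\State 3. \qquad Set $\bA^{(i)}=\mathbf X_{(i)}\big(\bA^{(N)\sharp}\odot\cdots\odot\bA^{(i+1)\sharp}\odot\bA^{(i-1)\sharp}\odot\cdots\odot\bA^{(1)\sharp}\big)$.
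\State 4. \qquad If $i<N$, divide each column of $\bA^{(i)}$ by its length.
\State 5. \quad {\bf end for}
\State 6. {\bf end for}
\end{algorithmic}
\end{algorithm}

Put $\bU_i:=\bG^{(i)\top}\bA^{(i)\sharp}\in\RR^{r\times R}$, and call $(\bU_1,\dots,\bU_{N-1})$ the \emph{state}. For $i<N$, let $\nu_i$ be the map that divides each column $\bp$ of a matrix by $\|\bG^{(i)}\bp\|$. Let $\nu_N$ be the identity.

\begin{proposition}\label{reduce}
As long as the matrices $\bP_i$ below are defined and have rank $r$, the update of mode $i$ is
\begin{equation}\label{update}
\bP_i=\nu_i\Big(\had_{l\ne i}\bU_l\Big),\qquad \bA^{(i)}=\bG^{(i)}\bP_i,\qquad \bU_i=\bP_i^\sharp .
\end{equation}
Moreover, for every nonempty open set of states, there is a nonempty open set of initial points whose states lie in it.
\end{proposition}
\begin{proof}
We have $\mathbf X_{(i)}=\bG^{(i)}(\bigodot_{l\ne i}\bG^{(l)})^\top$ and $(\bigodot_{l\ne i}\bG^{(l)})^\top(\bigodot_{l\ne i}\bA^{(l)\sharp})=\had_{l\ne i}\bU_l$. This gives the first two formulas. Since $\bG^{(i)}$ has full column rank and $\bP_i$ has full row rank, $(\bG^{(i)}\bP_i)^+=\bP_i^+\bG^{(i)+}$, which gives the third.

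For the last assertion, the linear map $\mathbf Y\mapsto\bG^{(i)\top}\mathbf Y$ from $\RR^{n_i\times R}$ to $\RR^{r\times R}$ is onto. Hence the preimage of a nonempty open set contains a nonempty open set of matrices of maximal rank. On matrices of maximal rank, $\sharp$ is a continuous involution and therefore maps open sets to open sets.
\end{proof}

We denote by $\Psi$ the map on states defined by one sweep of \eqref{update}. It is smooth wherever the matrices $\bP_i$ are defined and have rank $r$.

\begin{remark}\label{two}
If $R=r$, then $\sharp$ is the inverse transpose, and the maps $\nu_i$ affect only the lengths of the columns. Up to these lengths, $\Psi$ does not depend on $\cX$.

For $N=3$ and $R=r=2$ it can be solved. Let $\alpha_t=u_{21}/u_{11}$ and $\beta_t=u_{12}/u_{22}$ for the $t$-th matrix $\bU$ in the order of computation. Then $\alpha_{t+1}=-\beta_t\beta_{t-1}$ and $\beta_{t+1}=-\alpha_t\alpha_{t-1}$. Thus $\log|\alpha_t/\beta_t|$ has period three, while $\log|\alpha_t\beta_t|$ obeys the Fibonacci recursion. Outside a null set of states, the latter never vanishes and tends to $\pm\infty$. The two columns then align with the two true profiles.
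\end{remark}

\section{Convergence analysis}\label{sec4}

We study two kinds of fixed points. Those of Subsection \ref{split} consist of true profiles, and those of Subsection \ref{criterion} contain mixtures.

\subsection{Equal splitting under an overestimated rank}\label{split}

Let $\alpha>1$ be the positive root of $\alpha^{N-1}=\alpha^{N-2}+\cdots+\alpha+1$. For $R=r$, local convergence of the following order is due to Singh and Solomonik \cite{Singh}, and we use their idea of bounding each new error by a product of earlier errors.

\begin{theorem}\label{local}
Suppose that Assumption \ref{ass} holds, and let $\bPi$ be an $r\times R$ assignment matrix. There is $\varepsilon>0$, depending only on $N$ and $R$, with the following property. If the initial state satisfies $\|\bU_i-\bM^{-1}\bPi\|\le\varepsilon$ for all $i<N$, then
\[
\bA^{(i)}\to\bG^{(i)}\bPi\quad(i<N),\qquad \bA^{(N)}\to\bG^{(N)}\bM^{1-N}\bPi ,
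\]
and the error after $k$ sweeps is $O(\exp(-c\,\alpha^{Nk}))$ for some $c>0$.
\end{theorem}
\begin{proof}
Define
\begin{equation}\label{ref}
\bar\bP_i=\bPi,\quad \bar\bU_i=\bM^{-1}\bPi\quad(i<N),\qquad
\bar\bP_N=\bM^{1-N}\bPi,\quad\bar\bU_N=\bM^{N-2}\bPi .
\end{equation}
Then $\bar\bU_i=\bar\bP_i^\sharp$ and $\had_{l\ne i}\bar\bU_l=\bar\bP_i$ for all $i$. Put $d_i=\|\bU_i-\bar\bU_i\|$, and let $\off(\bU_i)\le d_i$ be the norm of the part of $\bU_i$ outside the support of $\bPi$.

We claim that there are $\delta>0$ and $C\ge1$, depending only on $N$ and $R$, such that the following holds. If $d_l\le\delta$ for all $l\ne i$, then the update of mode $i$ is defined, and with $\xi=\prod_{l\ne i}\off(\bU_l)$ its output satisfies
\begin{align}
&\|\bP_i-\bar\bP_i\|+d_i\le C\xi &&\text{if } i<N,\label{e1}\\
&\off(\bU_N)\le C\xi,\qquad \|\bP_N-\bar\bP_N\|+d_N\le C\max_{l<N}d_l &&\text{if } i=N.\label{e2}
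\end{align}
Indeed, $\had_{l\ne i}\bU_l$ is within $O(\max_{l\ne i}d_l)$ of $\bar\bP_i$, and its part outside the support has norm at most $\xi$. For $i<N$, each of its columns is $\bp=p_a\mathbf e_a+\mathbf z$ with $p_a\ge1/2$ and $\|\mathbf z\|\le\xi$. The columns of $\bG^{(i)}$ are unit vectors, so $\big|\|\bG^{(i)}\bp\|-p_a\big|\le\sqrt r\,\xi$. Hence the normalized column is $\mathbf e_a+O(\xi)$. Finally, near $\bar\bP_i$ the map $\sharp$ is Lipschitz, and it preserves the property of having the support of $\bPi$. This proves \eqref{e1} and \eqref{e2}.

Take $\varepsilon=\min\{\delta,1/2\}/C$, so that $C\varepsilon^{N-1}\le\varepsilon$. By induction on the updates, we always have $d_i\le\varepsilon$ for $i<N$, $d_N\le\delta$, and $\off(\bU_N)\le\varepsilon$. Let $x_t=C\off(\bU)$ for the $t$-th matrix $\bU$ in the order of computation, beginning with the initial state. Then $x_1,\dots,x_{N-1}\le1/2$. Since $C^2\le C^{N-1}$, we also have $x_t\le x_{t-1}\cdots x_{t-N+1}$. It follows that $x_t\le\exp(-c\alpha^t)$ for some $c>0$. Substituting into \eqref{e1}, and then into \eqref{e2}, completes the proof.
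\end{proof}

\begin{remark}
For $N=3$, the order of convergence per sweep is at least $2+\sqrt5$. A component that occupies $m$ columns gives each of them the fraction $1/m^2$ of its concentration profile, in agreement with the equal parts reported in \cite{Wang}. The fitted tensor is $\sum_a m_a^{-1}\,\bg_a^{(1)}\circ\bg_a^{(2)}\circ\bg_a^{(3)}$, which differs from $\cX$ whenever $R>r$. Keeping one copy of each component and multiplying its concentration by $m_a^2$ recovers both the rank and the decomposition.
\end{remark}

\subsection{A criterion for false attractors}\label{criterion}

A \emph{weighing system} of size $n$ and weight $w\ge1$ is a list $\bS_1,\dots,\bS_N\in\{0,\pm1\}^{n\times n}$ of matrices with a common support $\Omega$ such that $\bS_i\bS_i^\top=w\bI$ for every $i$, and $\bS_1*\cdots*\bS_N$ equals $1$ on $\Omega$. Each row and column has $w$ nonzero entries, and
\begin{equation}\label{ws}
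\bS_i^\sharp=w^{-1}\bS_i,\qquad \had_{l\ne i}\bS_l=\bS_i .
\end{equation}

We identify $\phi\in\RR^\Omega$ with a matrix that vanishes outside $\Omega$, and define
\begin{equation}\label{Lambda}
\Lambda_i\phi:=-w^{-1}\,\bS_i*\big(\bS_i(\bS_i*\phi)^\top\bS_i\big).
\end{equation}
By the formula for the derivative of an inverse, changing the entries of $\bS_i$ by the relative amounts $\phi$ changes the entries of $\bS_i^\sharp$ on $\Omega$ by the relative amounts $\Lambda_i\phi$, to first order. The same holds for $\bD\bS_i\bE$ with any invertible diagonal matrices $\bD$ and $\bE$.

Let $\HH\subset\RR^\Omega$ consist of the functions $\phi_{aj}=x_a+y_j$, and let $\HH_0\subset\HH$ consist of the functions $\phi_{aj}=y_j$. For $\phi\in\HH$ we have $\bS_i*\phi=\diag(\mathbf x)\bS_i+\bS_i\diag(\mathbf y)$, and so $\Lambda_i\phi=-\phi$. Let $L$ be the linear map on $(\phi_1,\dots,\phi_{N-1})\in(\RR^\Omega)^{N-1}$ given by the successive assignments
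\begin{equation}\label{L}
\phi_i\leftarrow\Lambda_i\sum_{l\ne i}\phi_l,\qquad i=N,1,\dots,N-1 .
\end{equation}
It is the identity on $\HH^{N-1}$. The \emph{rate} of the weighing system is the spectral radius of the map that $L$ induces on $(\RR^\Omega/\HH)^{N-1}$.

\begin{theorem}\label{crit}
Suppose that Assumption \ref{ass} holds and that there is a weighing system of size $n$, weight $w$ and rate $\rho<\rho'<1$. Let $R\ge r>n$ and let $\bPi$ be an $(r-n)\times(R-n)$ assignment matrix, or let $R=r=n$ and let $\bPi$ be empty. Then, from a nonempty open set of initial points, Algorithm \ref{alg} converges with error $O(\rho'^k)$ to $\bA^{(i)}=\bG^{(i)}\bP_i$, where
\begin{equation}\label{limit}
\bP_i=\diag(\bD_i\bS_i\bE_i,\ \bPi)\quad(i<N),\qquad
\bP_N=\diag(w^{1-N}\bD_N\bS_N\bE_N,\ \bM^{1-N}\bPi).
\end{equation}
Here $\bD_i$ and $\bE_i$ are positive diagonal matrices, depending on the initial point, with $\prod_{i=1}^N\bD_i=\prod_{i=1}^N\bE_i=\bI$.
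\end{theorem}
\begin{proof}
We first describe a family of fixed points. Choose positive diagonal matrices $\bD_1,\dots,\bD_{N-1}$ freely. For $i<N$, let $\bE_i$ be the positive diagonal matrix for which $\bG^{(i)}\bP_i$ has unit columns. The product conditions then determine $\bD_N$ and $\bE_N$. By \eqref{ws} and \eqref{ref}, the matrices $\bU_i=\bP_i^\sharp$ are
\begin{align*}
\bU_i&=\diag(w^{-1}\bD_i^{-1}\bS_i\bE_i^{-1},\ \bM^{-1}\bPi)\quad(i<N),\\
\bU_N&=\diag(w^{N-2}\bD_N^{-1}\bS_N\bE_N^{-1},\ \bM^{N-2}\bPi).
\end{align*}
Thus $\had_{l\ne i}\bU_l=\bP_i$ for every $i$, and the state is a fixed point of $\Psi$. Each $\bP_i$ has rank $r$ and no zero column, so $\Psi$ is smooth nearby. Let $\mathbf z_0$ be the fixed point with all $\bD_i=\bI$.

Next, we compute the spectrum of $\Psi'(\mathbf z_0)$. The matrices $\bP_i$ and $\bU_i$ all have the same support $\widehat\Omega$. The derivative of the product in \eqref{update} is
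\[
\sum_{l\ne i}\delta\bU_l*\had_{j\ne i,l}\bU_j .
\]
Since $N\ge3$, every summand contains an unperturbed factor. Hence this derivative vanishes outside $\widehat\Omega$ and depends only on the entries of the $\delta\bU_l$ on $\widehat\Omega$. To find the nonzero eigenvalues of $\Psi'(\mathbf z_0)$, it therefore suffices to follow the relative changes of the entries on $\widehat\Omega$.

All operations in \eqref{update} preserve the block diagonal form, so the two blocks can be treated separately. In the second block each column has a single nonzero entry, and $\nu_i$ resets it to $1$ for $i<N$. This block contributes only the eigenvalue zero. In the first block, relative changes add under entrywise products, and the linearized update is
\[
\phi_i\leftarrow\Lambda_iQ_i\sum_{l\ne i}\phi_l ,
\]
where $Q_i$ is the derivative of $\nu_i$ in relative coordinates. Here $Q_N$ is the identity. For $i<N$, the map $\nu_i$ only rescales columns and is invariant under positive rescaling of columns. Thus $Q_i\phi-\phi\in\HH_0$ for all $\phi$, and $Q_i\HH_0=0$. Consequently, the linearized sweep vanishes on $\HH_0^{N-1}$ and agrees with $L$ modulo $\HH_0^{N-1}$. It follows that $\Psi'(\mathbf z_0)$ has the eigenvalue $1$ with multiplicity
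\[
d=(N-1)\dim(\HH/\HH_0),
\]
and that all other eigenvalues have modulus at most $\rho$.

Finally, changing $\log\bD_i$ by $\diag(\mathbf x)$ in the family of fixed points gives $(\phi_i)_{aj}=-x_a$ modulo $\HH_0$. These directions span $(\HH/\HH_0)^{N-1}$. Restricting the parameters to a suitable $d$-dimensional subspace gives an immersion, and hence a $d$-dimensional manifold of fixed points through $\mathbf z_0$. By Lemma \ref{manifold}, all nearby states converge to this manifold. The matrices $\bP_i$ are smooth functions of the state, so Proposition \ref{reduce} completes the proof.
\end{proof}

\section{Explicit false attractors}\label{sec5}

In this section, we construct weighing systems of rate below one and obtain the main result.

\begin{theorem}\label{main}
Let $q$ be a power of two such that either $(N,q)=(3,4)$ or $q>36(N-1)^2$. Suppose that $R=r=q^3$ or $R\ge r>q^3$. For every tensor satisfying Assumption \ref{ass}, there is a nonempty open set of initial points from which Algorithm \ref{alg} converges R-linearly to a limit with the following properties.
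\begin{itemize}
\item[(i)] In every mode $i$, each of the first $q^3$ columns of $\bA^{(i)}$ is a linear combination, with nonzero coefficients, of exactly $q^2$ true profiles. No column of $\bA^{(i)}$ is parallel to any of $\bg_1^{(i)},\dots,\bg^{(i)}_{q^3}$.
\item[(ii)] If $R=r=q^3$ and every $\bG^{(i)}$ has orthogonal columns, then
\[
\big\|\cX-[\![\bA^{(1)},\dots,\bA^{(N)}]\!]\big\|\ge(1-q^{4-2N})\,\|\cX\| .
\]
\end{itemize}
For $(N,q)=(3,4)$, the convergence factor per sweep can be taken to be any number in $(1/2,1)$.
\end{theorem}

In particular, an initial point with independent Gaussian entries, as used in \cite{Wang}, leads to wrong profiles with positive probability. The proof is given at the end of Subsection \ref{anyorder}.

\subsection{Weighing systems from finite fields}

The multiplication table of a finite field is a generalized Hadamard matrix over its additive group \cite{Drake}. Replacing group elements by signed permutation matrices is a standard way to obtain weighing matrices \cite{deLauney}, and our matrices are of this kind.

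Let $q$ be a power of two, $\FF=\FF_q$, $\KK=\FF_{q^2}$, and $T(z)=z+z^q$. The map $T:\KK\to\FF$ is $\FF$-linear and onto, with kernel $\FF$. Let $\psi_0(a)=(-1)^{\operatorname{tr}a}$, where $\operatorname{tr}$ is the trace from $\FF$ to $\FF_2$, and let $\psi(z)=\psi_0(T(z))$. For $z\in\KK$ and $a\in\FF$ we have
\begin{equation}\label{ind}
\frac1q\sum_{\tau\in\FF}\psi_0(\tau a)\psi(\tau z)=
\begin{cases}1,&T(z)=a,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Choose $\theta_1,\dots,\theta_N\in\KK\setminus\FF$ with sum zero. Index rows and columns by $\FF\times\KK$, and define
\begin{equation}\label{S}
(\bS_i)_{(a,x),(b,y)}=
\begin{cases}\psi(\theta_ixy),&a+b=T(xy),\\0,&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{spectrum}
The matrices \eqref{S} form a weighing system of size $q^3$ and weight $q^2$. The complexification of $\RR^\Omega/\HH$ has a basis of joint eigenvectors of $\Lambda_1,\dots,\Lambda_N$. For each of them, the eigenvalues $(\lambda_1,\dots,\lambda_N)$ have one of the forms
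\begin{align}
\lambda_i&=-\frac1q\sum_{z\in\theta_i+\FF}\psi(c/z),&&c\in\KK^\times,\label{add}\\
\lambda_i&=-\frac1q\sum_{z\in\theta_i+\FF}\chi(1+\sigma/z),&&\sigma\in\FF^\times,\quad \chi\text{ a nontrivial character of }\KK^\times.\label{mult}
\end{align}
\end{lemma}
\begin{proof}
The entrywise product of the $\bS_i$ equals $1$ on $\Omega$ because $\sum_i\theta_i=0$. Each row has $q^2$ nonzero entries. Rows $(a,x)$ and $(a',x)$ with $a\ne a'$ have disjoint supports. For $x\ne x'$, formula \eqref{ind} shows that the inner product of rows $(a,x)$ and $(a',x')$ is
\[
\frac1q\sum_{\tau\in\FF}\psi_0(\tau(a+a'))\sum_{y\in\KK}\psi\big((\theta_i+\tau)(x+x')y\big).
\]
This vanishes because $\theta_i+\tau\ne0$. Hence \eqref{S} is a weighing system.

We label the position $((a,x),(a+T(xy),y))\in\Omega$ by $(a,x,y)$. By \eqref{Lambda}, the value of $\Lambda_i\phi$ there is a sum over the rectangles, possibly degenerate, that have this corner and all four corners in $\Omega$. The other row and the other column of such a rectangle are
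\[
\big(a+T(sy),\,x+s\big)\quad\text{and}\quad\big(a+T(x(y+t)),\,y+t\big),\qquad s,t\in\KK .
\]
They meet in $\Omega$ exactly when $T(st)=0$, and then the product of the four signs is $\psi(\theta_ist)$. Using \eqref{ind} again, we obtain
\[
(\Lambda_i\phi)(a,x,y)=-\frac1{q^3}\sum_{z\in\theta_i+\FF}\ \sum_{s,t\in\KK}\psi(zst)\,\phi\big(a+T(sy),\,x+s,\,y+t\big).
\]
All complex functions on $\Omega$ are sums of functions $\phi=\psi_0(\sigma a)\psi(ux)f(y)$ with $\sigma\in\FF$ and $u\in\KK$. For such a function, the sum over $s$ vanishes unless $zt=\sigma y+u$. So $\Lambda_i$ keeps $\sigma$ and $u$, and replaces $f(y)$ by
\[
-\frac1q\sum_{z\in\theta_i+\FF}f\Big(y+\frac{\sigma y+u}{z}\Big).
\]

If $\sigma=0$, take the basis $f(y)=\psi(vy)$, $v\in\KK$. When $uv=0$, the function $\phi$ depends only on the row or only on the column, so it lies in $\HH$. When $uv\ne0$, we get \eqref{add} with $c=uv$.

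If $\sigma\ne0$, take the basis that consists of the constant $1$, the indicator of $\{\sigma y=u\}$, and the functions $\chi(\sigma y+u)$ with $\chi$ nontrivial and $\chi(0)=0$. The constant gives a function of the row. The indicator gives the function equal to $\psi_0(\sigma(a+T(xy)))$ when $\sigma y=u$ and to zero otherwise, which is a function of the column. Both lie in $\HH$. The substitution $y\mapsto y+(\sigma y+u)/z$ multiplies $\sigma y+u$ by $1+\sigma/z$, so the remaining functions give \eqref{mult}.
\end{proof}

By Lemma \ref{spectrum}, to bound the rate it suffices to study the scalar iterations obtained from \eqref{L} by replacing each $\Lambda_i$ by $\lambda_i$.

\subsection{Third-order tensors with 64 components}

\begin{lemma}\label{q4}
For $N=3$ and $q=4$, the $\theta_i$ can be chosen so that the rate is at most $1/2$.
\end{lemma}
\begin{proof}
For $N=3$, the scalar iteration has the matrix
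\[
\begin{pmatrix}
\lambda_1\lambda_3&\lambda_1(1+\lambda_3)\\
\lambda_2\lambda_3(1+\lambda_1)&\lambda_2(\lambda_1+\lambda_3+\lambda_1\lambda_3)
\end{pmatrix}.
\]
Its characteristic polynomial is
\begin{equation}\label{char}
\mu^2-(\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3+\lambda_1\lambda_2\lambda_3)\,\mu-\lambda_1\lambda_2\lambda_3 ,
\end{equation}
which does not depend on the order of the $\lambda_i$.

Write $\KK=\FF_2(\gamma)$ with $\gamma^4=\gamma+1$. Then $\gamma$ has order $15$, and $\FF=\{0,1,\omega,\omega^2\}$ with $\omega=\gamma^5$. We have $\gamma^j+\gamma^k=1$ exactly for the pairs
\begin{equation}\label{zech}
\{j,k\}=\{1,4\},\ \{2,8\},\ \{3,14\},\ \{5,10\},\ \{6,13\},\ \{7,9\},\ \{11,12\},
\end{equation}
and $\psi(\gamma^k)=-1$ exactly for $k\in\{3,6,7,9,11,12,13,14\}$. Take $(\theta_1,\theta_2,\theta_3)=(\gamma,\omega\gamma,\omega^2\gamma)$. Since $\gamma+\FF=\{\gamma,\gamma^2,\gamma^4,\gamma^8\}$, the sets of reciprocals of the three cosets $\theta_i+\FF$ are, in some order, $Z$, $\omega Z$ and $\omega^2Z$, where
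\[
Z=\{\gamma^7,\gamma^{11},\gamma^{13},\gamma^{14}\}.
\]

Consider \eqref{add} with $c=\gamma^k$, and put $h(k)=\sum_{z\in Z}\psi(\gamma^kz)$. The three sums are $h(k)$, $h(k+5)$ and $h(k+10)$. Both $Z$ and $\psi$ are invariant under squaring, so $h(2k)=h(k)$. Doubling permutes the nonzero residues modulo $5$ transitively, and it suffices to take $k=0$ and $k=1$. The sums are $(-4,0,0)$ and $(0,2,-2)$, respectively.

Consider \eqref{mult}. Multiplication by $\sigma$ permutes $Z$, $\omega Z$ and $\omega^2Z$. By \eqref{zech}, the exponents of the elements of $1+Z$, $1+\omega Z$ and $1+\omega^2Z$ are $\{3,6,9,12\}$, $\{1,4,11,14\}$ and $\{2,7,8,13\}$. With $\zeta=\chi(\gamma)$, the three sums are therefore
\[
\zeta^3+\zeta^6+\zeta^9+\zeta^{12},\qquad
(\zeta^5+\zeta^{10})(\zeta^6+\zeta^9),\qquad
(\zeta^5+\zeta^{10})(\zeta^3+\zeta^{12}).
\]
If $\zeta$ has order $3$, they equal $4,-2,-2$. Otherwise $\zeta^3$ has order $5$, the first sum is $-1$, and $\zeta^6+\zeta^9$ and $\zeta^3+\zeta^{12}$ are the two numbers $(-1\pm\sqrt5)/2$. The factor $\zeta^5+\zeta^{10}$ equals $2$ if $\zeta$ has order $5$, and $-1$ if $\zeta$ has order $15$.

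Multiplying the sums by $-1/4$ and substituting into \eqref{char} gives Table \ref{tab}. Every root has modulus at most $1/2$.
\end{proof}

\begin{table}[ht]
\caption{All cases for $N=3$ and $q=4$.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|c|}
\hline
Case & $(\lambda_1,\lambda_2,\lambda_3)$, in some order & Polynomial \eqref{char} & Largest $|\mu|$\\\hline
\eqref{add}, $c\in\FF$ & $1,\ 0,\ 0$ & $\mu^2$ & $0$\\\hline
\eqref{add}, $c\notin\FF$ & $0,\ -\frac12,\ \frac12$ & $\mu^2+\frac14\mu$ & $1/4$\\\hline
\eqref{mult}, $\chi$ of order $3$ & $-1,\ \frac12,\ \frac12$ & $\mu^2+\mu+\frac14$ & $1/2$\\\hline
\eqref{mult}, $\chi$ of order $5$ & $\frac14,\ \frac{1+\sqrt5}4,\ \frac{1-\sqrt5}4$ & $\mu^2+\frac3{16}\mu+\frac1{16}$ & $1/4$\\\hline
\eqref{mult}, $\chi$ of order $15$ & $\frac14,\ \frac{-1+\sqrt5}8,\ \frac{-1-\sqrt5}8$ & $\mu^2+\frac9{64}\mu+\frac1{64}$ & $1/8$\\\hline
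\end{tabular}
\end{table}

\subsection{Tensors of arbitrary order}\label{anyorder}

\begin{lemma}\label{qlarge}
For $N\ge3$ and $q>36(N-1)^2$, the $\theta_i$ can be chosen so that the rate is below one.
\end{lemma}
\begin{proof}
Choose distinct $c_1,\dots,c_{N-2}\in\FF^\times$ with nonzero sum $s$. Choose $c_{N-1}$ different from $0$, from $s$, and from all $c_i$ and $c_i+s$ with $i\le N-2$. Put $c_N=c_{N-1}+s$. This is possible because $q>2N$, and it gives distinct nonzero elements with sum zero. Fix $\theta$ with $T(\theta)=1$ and put $\theta_i=c_i\theta$, so that $T(\theta_i)=c_i$. For $z\in\KK\setminus\FF$, let $h_z\in\FF[Y]$ be the minimal polynomial of $z$, which has degree two.

The sum in \eqref{add} is $\sum_\tau\eta(Y+\tau)$ for the character
\[
\eta(f)=\psi\big(c\,f'(\theta_i)/f(\theta_i)\big)\quad\text{modulo }h_{\theta_i}^2 .
\]
It is nontrivial, because $f\mapsto(f(\theta_i),f'(\theta_i))$ is a bijection from $\FF[Y]/(h_{\theta_i}^2)$ to $\KK^2$. The sum in \eqref{mult} arises in the same way from
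\[
\eta(f)=\chi\big(f(\theta_i+\sigma)/f(\theta_i)\big)\quad\text{modulo }h_{\theta_i}h_{\theta_i+\sigma}.
\]
Unless $\theta_i+\sigma=\theta_i^q$, that is, unless $\sigma=c_i$, the two minimal polynomials are coprime and $\eta$ is nontrivial by the Chinese remainder theorem. Both moduli have degree four, and the $c_i$ are distinct. Hence Lemma \ref{weil} shows that for each joint eigenvector there is an index $j$ with
\[
|\lambda_j|\le1,\qquad |\lambda_i|\le3/\sqrt q\quad(i\ne j).
\]

Put $\beta_j=N$, $\beta_i=1$ for $i\ne j$, and $\kappa=\max\{1-1/N,\ 6(N-1)/\sqrt q\}<1$. Then $|\lambda_i|\sum_{l\ne i}\beta_l\le\kappa\beta_i$ for every $i$. If $|\phi_l|\le\beta_l$ for $l<N$ at the start of a scalar sweep, every value computed during the sweep satisfies $|\phi_i|\le\kappa\beta_i$. Thus the spectral radius is at most $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{spectrum}, \ref{q4} and \ref{qlarge}, Theorem \ref{crit} applies with $n=q^3$ and $w=q^2$. In \eqref{limit}, each of the first $n$ columns of $\bP_i$ has exactly $w>1$ nonzero entries. The other columns are nonzero and vanish in the first $n$ rows. Since the true profiles are linearly independent, this proves (i).

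Under the hypotheses of (ii), the tensors $\bg^{(1)}_{a_1}\circ\cdots\circ\bg^{(N)}_{a_N}$ are mutually orthogonal. The coefficient of $\bg^{(1)}_a\circ\cdots\circ\bg^{(N)}_a$ is $1$ in $\cX$. In the fitted tensor it is
\[
\sum_{j=1}^R\prod_{i=1}^N(\bP_i)_{aj}=w\cdot w^{1-N}=q^{4-2N}.
\]
These coefficients alone contribute $(1-q^{4-2N})^2\|\cX\|^2$ to the squared error, which proves (ii).
\end{proof}

\begin{remark}
For a third-order tensor with $64$ orthogonal profiles in each mode, the relative error at the false limit is at least $15/16$. Since the iterates converge, a stopping rule based on the change of the relative error, such as the one in \cite{Wang}, is eventually satisfied. The stability comes from the zeros of the $\bS_i$. Inversion moves part of each perturbation outside $\Omega$, and the next entrywise product removes that part to first order.
\end{remark}

\section{Conclusions}\label{sec6}

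We studied ATLD on noiseless tensors with linearly independent profiles, with an exact or an overestimated rank. Near duplicated true profiles it converges superlinearly, and it divides each concentration into equal parts of a known size. It is not, however, convergent to the true profiles from almost every initial point. For every third-order tensor of this kind with rank at least $64$, and in every order for sufficiently large rank, an open set of initial points leads to a stable decomposition with mixed profiles. Above the threshold rank this happens however many extra columns are supplied.

Our argument does not estimate the probability of failure, which may be very small, and it does not treat noisy data. We also do not know whether $64$ is the smallest rank at which a false attractor exists.

\end{document}
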